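\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\JJ}{\mathcal J}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Approximating Arbitrary Dynamics by Small Changes of Connectivity at the Onset of Waves in Extended Fields of Renewal Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
What can a spiking neural field do once its asynchronous state loses stability? We study this question for the mean-field equation of Dumont and Tarniceriu, in which identical renewal neurons with an absolute refractory period interact through a Mexican-hat kernel. Consider a point of the bifurcation line where travelling waves emerge supercritically, are preferred to standing waves, and satisfy a nondegeneracy condition. We prove that, given any smooth flow on a closed manifold, on every sufficiently large periodic domain an arbitrarily $L^1$-small change of the kernel creates an attracting invariant manifold that reproduces this flow. The reproduction holds up to an arbitrarily small $C^1$ error, a constant change of time scale and additional phase variables. The new kernel is still symmetric and translation invariant, and the neurons, synapses and drive are unchanged. We verify the hypotheses for a class of kernels containing those of Dumont and Tarniceriu, when the drive is strong and the synaptic time is at least a quarter of the refractory period. In this regime the spiking field can be chaotic while all solutions of the rate model with the same kernel converge to the uniform state.
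\end{abstract}

{\bf Keywords:} Spiking neural networks, Neural fields, Age-structured equations, Pattern formation, Realization of vector fields, Chaos

\section{Introduction}

Since Turing \cite{turing}, the study of patterns has proceeded in two steps: one finds where a uniform state becomes unstable, and then one determines what replaces it. For the neural fields of Amari \cite{amari}, the second step is strongly constrained. If the connections depend only on distance, they are symmetric, and the dynamics has a Lyapunov function \cite{CG,hopfield}. Recurrent activity is then stationary, whatever the shape of the kernel.

Spiking neurons need not obey this constraint, because a cell remembers when it last fired. Age-structured equations keep this memory at the population level \cite{gerstner,deger}. Periodic solutions have been constructed for them \cite{PPS,TCPS}, and a spatial version is known to relax when the connections are weak \cite{TS}. Hopf bifurcations and center manifolds have been obtained for related mean-field models \cite{CTV,FV}. Wave trains and more complicated regimes have been explored by linear analysis and computation \cite{senk,OL,OPT}.

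Dumont and Tarniceriu \cite{DT} coupled the age-structured equation to a neural field. They derived the characteristic equation of the asynchronous state, computed the bifurcation line, and observed patterns beyond it. They left open the nature of the nonlinear solutions and the way these depend on the shape of the connectivity. One might expect a short list, such as stripes, travelling waves and standing waves, selected by a few features of the kernel.

We show that no such list exists uniformly in the size of the domain. At a point of the bifurcation line that satisfies three explicit conditions, \emph{every} smooth flow on a closed manifold is approximated on an attracting manifold of the field, after an arbitrarily small symmetric change of the kernel on a sufficiently large domain. We prove the conditions for the kernels and time constants used in \cite{DT}, provided the drive is strong enough. In that regime the corresponding rate model has no pattern at all.

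The closest earlier results concern the realization of vector fields, a method developed by Pol\'a\v cik for parabolic equations \cite{polacik} and by Vakulenko for neural networks and reaction--diffusion systems \cite{vak}. Related theorems hold for Lotka--Volterra and replicator equations \cite{KV,AFP}, and chaos has been proved for particular Ginzburg--Landau equations \cite{TZ}. We borrow the general strategy of successive reductions to invariant manifolds. Those realization theorems encode the target in space-dependent coefficients or in a nonsymmetric matrix. Here the model is given in advance, it must remain homogeneous and symmetric, and we may only perturb it slightly. In effect we control one real growth rate for each Fourier mode. Our main step, Lemma \ref{lem:GL}, shows that this freedom already makes the cubic Ginzburg--Landau equation universal. It uses the known fact that a Burgers nonlinearity governs slow modulations of a wave train, also at the Eckhaus boundary \cite{DSSS,HRS}. We derive the version that we need.

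Section 2 presents the model and Section 3 its asynchronous state. Section 4 states the results and describes the mechanism, and Section 5 discusses their scope. The proofs are in the appendices.

\section{Spiking Neural Network and Mean-Field Description}

The neurons fill the periodic domain $\mathcal D_L=(\R/2\pi L\Z)^n$, $n\ge1$. A cell of age $r$ that receives the input $h$ fires at rate $e^hH(r-T)$, where $H$ is the Heaviside function and $T>0$ is the refractory period. Its age is then reset to zero. The mean-field equations of \cite{DT} for the age density $q(t,r,x)$ and the activity $A(t,x)$ are
\begin{equation}\label{eq:q}
\partial_tq+\partial_rq=-e^hH(r-T)q,\qquad q(t,0,x)=A(t,x)=e^{h(t,x)}\int_T^\infty q(t,r,x)\dd r,
\end{equation}
\begin{equation}\label{eq:h}
\tau\partial_th=-h+I_{ext}+\int_{\mathcal D_L}J(x-y)A(t,y)\dd y .
\end{equation}
The drive $I_{ext}$ is constant and $\tau>0$ is the synaptic time. We normalize $\int_0^\infty q\dd r=1$ at each $x$. Compared with \cite{DT}, where $L=1$, this divides the coupling strength by $(2\pi)^n$.

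The reference kernel is
\begin{equation}\label{eq:J}
J(x)=J_s\sum_{l\in\Z^n}w(x+2\pi Ll),\qquad
\hat J_k:=\int_{\mathcal D_L}J(x)e^{-ik\cdot x/L}\dd x=J_s\hat w(|k|/L),\quad k\in\Z^n .
\end{equation}
We call $w$ a \emph{Mexican hat} if it is real, radial and integrable, and if its Fourier transform attains a positive maximum at a wavenumber $k_c>0$, with $\hat w(0)<\hat w(k_c)$. The profiles used in \cite{DT} are
\begin{equation}\label{eq:w}
w(x)=e^{-|x|}-\alpha e^{-|x|/2},\qquad (n,\alpha)=(1,1/2)\ \text{ or }\ (2,1/4.1).
\end{equation}

Let $u=\int_T^\infty q\dd r$ be the fraction of cells that are able to fire. Integration along characteristics gives, for $t\ge T$,
\begin{equation}\label{eq:u}
A=e^hu,\qquad u(t,x)=1-\int_{t-T}^tA(t',x)\dd t' .
\end{equation}
We take as the state of the field the history of $(u,h)$ over one refractory period, continuous in $(t,x)$. Invariance and stability refer to this state and the supremum norm. Appendix \ref{app:delay} explains how $q$ is recovered.

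\section{The Asynchronous State}

By \eqref{eq:u}, a stationary solution satisfies $A=\Phi(h)$ with $\Phi(h)=e^h/(1+Te^h)$. The spiking field therefore has the same stationary states as the rate model
\begin{equation}\label{eq:rate}
\tau\partial_th=-h+I_{ext}+J*\Phi(h).
\end{equation}
We label the uniform, or asynchronous, state by its hazard $\rho=e^{h_\infty}$:
\[
A_\infty=\frac{\rho}{1+\rho T},\qquad I_{ext}=\log\rho-A_\infty\hat J_0 .
\]
Perturbations proportional to $e^{\lambda t+ik\cdot x/L}$ obey the characteristic equation\footnote{Up to the factor $\lambda/((\lambda+\rho)(1+\lambda\tau))$, the function $E(\lambda)-j_k$ is the characteristic function of \cite{DT} with the sign of its last term reversed. Conservation of mass requires this reversal. We do not use the printed formula.}
\begin{equation}\label{eq:char}
E(\lambda)=j_k:=A_\infty\hat J_k,\qquad E(\lambda)=(1+\lambda\tau)(1+G(\lambda)),\qquad G(\lambda)=\rho\,\frac{1-e^{-\lambda T}}{\lambda}.
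\end{equation}
Our first condition says that the first instability is oscillatory.
\begin{itemize}
\item[(H1)] There are $j_c,\omega>0$ such that $E(\lambda)=j$ has no root with $\re\lambda\ge0$ for real $j<j_c$. For $j=j_c$ the only such roots are $\pm i\omega$. They are simple, and $\gamma:=1/E'(i\omega)$ has positive real part.
\end{itemize}
Put $j^{(m)}=j_c\hat w(mk_c)/\hat w(k_c)$ for $m=0,2$. In the limit of a large domain, the bifurcation line is parametrized by $\rho$ as
\begin{equation}\label{eq:line}
J_s=\frac{j_c}{A_\infty\hat w(k_c)},\qquad I_{ext}=\log\rho-j^{(0)} .
\end{equation}

\section{Patterns at the Bifurcation Line}

Near the line, the activity is a superposition of small waves. Two cubic coefficients describe their interaction: $C_1$ for waves that travel in the same direction and $C_2$ for waves that travel in opposite directions. With $G_m=G(im\omega)$, they are
\begin{equation}\label{eq:C}
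C_1=c_0+B(j^{(2)})+D(j^{(0)}),\qquad C_2=2c_0+2B(j^{(0)})+D(j^{(0)})+D(j^{(2)}),
\end{equation}
where
\begin{equation}\label{eq:BD}
\begin{aligned}
c_0&=-\gamma(1+i\omega\tau)(1+G_1|G_1|^2),\\
B(j)&=\gamma(1+i\omega\tau)\,\frac{(1+2i\omega\tau)(1-\bar G_1G_2)(1-G_1^2)}{2(E(2i\omega)-j)},\\
D(j)&=\gamma(1+i\omega\tau)\,\frac{(1-G_0G_1)(1-|G_1|^2)}{E(0)-j}.
\end{aligned}
\end{equation}
By (H1), the denominators do not vanish for $j\le j_c$. The remaining conditions are
\begin{itemize}
\item[(H2)] $\re C_2<\re C_1<0$;
\item[(H3)] $C_1/\gamma$ is neither real nor purely imaginary.
\end{itemize}
Condition (H2) is the classical criterion for a supercritical bifurcation to stable travelling waves \cite{GSS}, usually regarded as the simplest case. All three conditions hold at strong drive.

\begin{proposition}\label{prop}
Let $\tau\ge T/4$, and let $w$ be a Mexican hat with $\hat w(0)\le\max\{0,\hat w(2k_c)\}$. Then (H1)--(H3) hold for all sufficiently large $\rho$, and $J_s=O(1/\rho)$ in \eqref{eq:line}. Both profiles \eqref{eq:w} satisfy the assumptions on $w$.
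\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm}
Let $w$ be a Mexican hat, assume (H1)--(H3), and let $(I_{ext},J_s)$ be given by \eqref{eq:line}. Let $f$ be a smooth vector field on a smooth closed manifold $M\subset\R^d$, and let $\eta>0$. There are $L_0$ and an integer $p$ such that, for every $L\ge L_0$, there is a real even kernel $\tilde J$ on $\mathcal D_L$ with
\[
\|\tilde J-J\|_{L^1(\mathcal D_L)}<\eta,\qquad \int\tilde J=\int J,
\]
for which the field \eqref{eq:q}--\eqref{eq:h} has the following properties.
\begin{enumerate}
\item It has an asymptotically stable compact invariant $C^1$ manifold $\M$.
\item There are a $C^1$ diffeomorphism $(\xi,\theta):\M\to M\times\TT^p$ and a constant $\kappa>0$ such that the solutions on $\M$ satisfy
\begin{equation}\label{eq:real}
\dot\xi=\kappa\big(f(\xi)+R(\xi,\theta)\big),\qquad \|R\|_{C^1}<\eta .
\end{equation}
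\item On $\M$, the point $\xi(t)$ is within $\eta$ of a smooth function of finitely many values $|\hat A_k(t)|^2$ of the spatial power spectrum of the activity.
\end{enumerate}
\end{theorem}

The third property says that the prescribed flow is visible in the firing pattern itself. The corollary below shows how far this is from the behaviour of the rate model.

\begin{corollary}\label{cor}
Let $\tau$ and $w$ be as in Proposition \ref{prop}, and let $\rho$ be sufficiently large.
\begin{enumerate}
\item For every $\eta>0$ and all large $L$, the kernel $\tilde J$ in Theorem \ref{thm} can be chosen so that the flow on $\M$ has a global cross-section whose return map has Arnold's cat map as a topological factor. In particular, the flow on $\M$ has positive topological entropy.
\item For every kernel given by Theorem \ref{thm} with $\eta<T$, all solutions of the rate model \eqref{eq:rate} with continuous initial data converge exponentially to the uniform state.
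\end{enumerate}
\end{corollary}

The mechanism has four levels. On a large domain many Fourier modes are almost critical, so a small change of the kernel can make any fixed finite cluster of them critical and set their growth rates. They then obey a truncated Ginzburg--Landau equation. We choose the rates so that one wave dominates and all its sidebands are almost neutral. The sidebands then obey a truncated Burgers equation whose linear part is ours to choose. When the sum and difference modes of this equation are strongly damped, the powers of the remaining modes compete like species. Sum modes supply the symmetric part of the competition and difference modes the antisymmetric part. In this way we reach every Lotka--Volterra system. Finally, a Lotka--Volterra system can carry any flow in the envelope of a fast oscillation.

\section{Conclusion}

Under (H1)--(H3), knowing the connectivity to any fixed accuracy in $L^1$ rules out no finite-dimensional behaviour, in the sense of Theorem \ref{thm}, once the domain is large enough. The complexity requires no asymmetric connections, transmission delays or differences between cells. Nor is it removed by slow synapses, since Proposition \ref{prop} allows any fixed $\tau\ge T/4$ at sufficiently strong drive.

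The result has limits. The patterns have small amplitude, the prescribed flow is slow, and the attraction is local. The perturbation of the kernel is finely tuned and has long range, and for $n\ge2$ it is even but not isotropic. We do not estimate $L_0$ or the required drive, so we make no claim about the particular simulations of \cite{DT}. We also do not treat networks of finite size. On the other hand, Appendix \ref{app:real} uses nothing about neurons, and it applies to any system with the amplitude equations \eqref{eq:GL} and adjustable growth rates.

\appendix
\section{The Amplitude Equations}

\subsection{The delay formulation}\label{app:delay}

Write $A=e^hu$, and let $c=u-1+\int_{t-T}^tA$ be the defect in \eqref{eq:u}. We study
\begin{equation}\label{eq:dde}
\partial_tu=A(t-T)-A(t)-c(t),\qquad \tau\partial_th=-h+I_{ext}+J*A .
\end{equation}
For any $J\in L^1$, this is a delay equation with a smooth right-hand side on $C([-T,0];C(\mathcal D_L)^2)$. It implies $\partial_tc=-c$.

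Solutions of \eqref{eq:q}--\eqref{eq:h} solve \eqref{eq:dde} with $c=0$ for $t\ge T$. Their history on $[0,T]$ depends continuously on $(q_0,h_0)\in L^1(\R_+;C(\mathcal D_L))\times C(\mathcal D_L)$. Conversely, $c=0$ on every compact invariant set of \eqref{eq:dde}. If such a set is near the asynchronous state, then $A>0$ on it, and each of its orbits gives a solution of \eqref{eq:q}--\eqref{eq:h} of unit mass:
\[
q(t,r,x)=A(t-r,x)\exp\Big(-\int_T^{\max(r,T)}e^{h(t-r+r',x)}\dd r'\Big).
\]
It therefore suffices to prove Theorem \ref{thm} for \eqref{eq:dde}. The characteristic determinant of \eqref{eq:dde} on the mode $k$ is a constant multiple of $(\lambda+1)(E(\lambda)-j_k)$.

We use the center manifold theorem in the following form. Let $Y$ be a Banach space, and let $\dot v=F(v_t,\nu)$ be a delay equation with $F:C([-T,0];Y)\times\R\to Y$ smooth and $F(0,\nu)=0$. Suppose that the linearized semigroup at $\nu=0$ is the direct sum of a finite-dimensional part with imaginary spectrum and an exponentially decaying part. Then for small $\nu$ there are locally invariant manifolds $W_\nu\ni0$. They are graphs over a fixed neighbourhood of $0$ in the center space, jointly $C^5$ in the point and in $\nu$, and $W_0$ is tangent to that space. A compact invariant subset of $W_\nu$ near $0$ that is asymptotically stable in $W_\nu$ is asymptotically stable for the full equation. See \cite[Ch.~4]{MR} or \cite{janssens} for the manifolds, and \cite{CHT} for the stable foliation that gives the last assertion.

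\subsection{The normal form}

\begin{lemma}\label{lem:NF}
Assume (H1). Let $\K=-\K$ be a finite subset of $\Z^n\setminus\{0\}$. Consider real even integrable kernels with $j_k=j_c+\nu\mu_k$ for $k\in\K$, and with $j_k<j_c$ independent of $\nu$ for $k\notin\K$. Then the center manifold theorem applies at the asynchronous state. In suitable coordinates $z\in\C^\K$ on $W_\nu$, and with $Z=\sum_\K z_ke^{ik\cdot x/L}$, we have
\[
A/A_\infty-1=Z+\bar Z+O(|z|^2+|\nu||z|),
\]
\begin{equation}\label{eq:NF}
\dot z_k=(i\omega+\nu\gamma\mu_k)z_k+\sum_{k_1+k_2-k_3=k}c_{k_1k_2k_3}z_{k_1}z_{k_2}\bar z_{k_3}+O(|z|^4+|\nu||z|^2+\nu^2|z|).
\end{equation}
The sum is over ordered triples in $\K$, the remainder in \eqref{eq:NF} may be differentiated once in $z$, and
\[
c_{k_1k_2k_3}=c_0+B(j_{k_1+k_2})+\tfrac12D(j_{k_1-k_3})+\tfrac12D(j_{k_2-k_3}).
\]
\end{lemma}

\begin{proof}
Without coupling, the linearized equation acts separately at each $x$. By (H1) with $j=0$, it decays exponentially, uniformly in $x$. Write the kernel at $\nu=0$ as a trigonometric polynomial plus a remainder with small $L^1$ norm. Split off a finite symmetric set of Fourier modes that contains $\K$ and the modes of the polynomial. On the complementary invariant subspace only the remainder acts, so the exponential decay persists by Gronwall's lemma. Each of the finitely many other modes is a delay equation in $\C^2$, to which the usual spectral decomposition applies \cite{HVL}. This gives the required splitting. The eigenvalue $i\omega$ is semisimple, with one eigenvector for each $k\in\K$, and we normalize this eigenvector so that its component $A/A_\infty$ is $e^{ik\cdot x/L}$.

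After a polynomial change of coordinates, the terms of the reduced equation displayed in \eqref{eq:NF} commute with $z\mapsto e^{i\varphi}z$ \cite[Ch.~3]{HI}. They thus have the form $i\omega z+\nu\mathcal Lz+\mathcal C(z)$, with $\mathcal L$ complex linear and $\mathcal C$ of type $zz\bar z$. It remains to identify $\mathcal L$ and $\mathcal C$.

The Taylor coefficients of the defect $c$ on $W_\nu$ vanish. Indeed, since $\dot c=-c$, its lowest nonzero homogeneous part would be an eigenfunction of the rotation generator with eigenvalue $-1$. Set
\[
a=A/A_\infty-1,\qquad b=\rho\int_{t-T}^ta ,
\]
and let $\JJ$ be the Fourier multiplier $j_k$. To the orders that concern us, \eqref{eq:h} and \eqref{eq:u} give
\[
(1+\tau\partial_t)\big[\log(1+a)-\log(1-b)\big]=\JJ a .
\]
The bracket equals $a+b+\frac12(b^2-a^2)+\frac13(a^3+b^3)+\dots$, and the linear part of the left side has symbol $E$. Let $a_2$ and $a_0$ be the terms of $a$ of types $zz$ and $z\bar z$. They have frequencies $2\omega$ and $0$, so
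\[
(E(2i\omega)-\JJ)a_2=\tfrac12(1+2i\omega\tau)(1-G_1^2)Z^2,\qquad (E(0)-\JJ)a_0=(1-|G_1|^2)|Z|^2 .
\]
For bounded $t$ we have $z(t)=e^{i\omega t}\big(z+t\nu\mathcal Lz+t\,\mathcal C(z)\big)+\dots$. The linear part of the left side sends $te^{i\omega t}$ to $(tE(i\omega)+E'(i\omega))e^{i\omega t}$. Let $\Pi_\K$ be the Fourier projection on $\K$, where $E(i\omega)-\JJ$ vanishes at $\nu=0$. The terms of type $\nu z$ at $t=0$ give $E'(i\omega)(\mathcal Lz)_k=\mu_kz_k$. Those of type $zz\bar z$ give
\[
E'(i\omega)\mathcal C+(1+i\omega\tau)\Pi_\K\Big[(G_0G_1-1)Za_0+(\bar G_1G_2-1)\bar Za_2+(1+G_1|G_1|^2)|Z|^2Z\Big]=0 .
\]
Hence $\mathcal C=\Pi_\K\big[c_0|Z|^2Z+\bar Z\,B(\JJ)(Z^2)+Z\,D(\JJ)(|Z|^2)\big]$, which is the stated formula.
\end{proof}

\subsection{Strong drive: proof of Proposition \ref{prop}}

Put $s=1/(2\rho\tau)$ and $\sigma=2\pi\tau/T$. The assumption $\tau\ge T/4$ gives $\sigma^2>2$. All limits are taken as $\rho\to\infty$.

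\emph{Imaginary roots.} For $y>0$, the number $E(iy)$ is real exactly when
\begin{equation}\label{eq:cross}
1+\rho\,\frac{\sin yT}{y}=\rho\,\frac{1-\cos yT}{y^2\tau},\qquad\text{and then}\qquad E(iy)=\rho(1-\cos yT)\Big(\tau+\frac1{y^2\tau}\Big).
\end{equation}
Substitute $yT=2\pi-\phi/\rho$. The first equation becomes smooth in $(\phi,1/\rho)$, and at $1/\rho=0$ it reads $1-\phi T/2\pi=0$. For large $\rho$ it therefore has exactly one solution with $\phi$ in any given bounded neighbourhood of $2\pi/T$. Call this frequency $\omega$, and set
\[
j_c=E(i\omega)=s(1+\sigma^2+o(1)).
\]

Suppose that, along a sequence $\rho\to\infty$, some $y>0$ solves \eqref{eq:cross} with $E(iy)\le j_c$. The second formula shows that $y$ stays away from $0$ and that $1-\cos yT=O(\rho^{-2})$. Thus $yT=2\pi m-\phi/\rho$ with an integer $m\ge1$ and $\phi$ bounded. The first formula then gives $\phi/y\to1$, so $m$ is bounded and $E(iy)=s(1+m^2\sigma^2+o(1))$. This forces $m=1$, and hence $y=\omega$. Also $E(0)=1+\rho T>j_c$. For $j\le j_c$, the only imaginary roots are therefore $\pm i\omega$ at $j=j_c$.

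\emph{Condition (H1).} For $j=0$ there is no root with $\re\lambda\ge0$. Such a root would be nonzero and satisfy $\lambda+\rho=\rho e^{-\lambda T}$, whereas $|\lambda+\rho|>\rho$. In the closed right half-plane $|E(\lambda)|\to\infty$ as $|\lambda|\to\infty$, so roots can enter it only through the imaginary axis. Hence there is no root with $\re\lambda>0$ for $j\le j_c$.

Expanding $G_m=\rho(1-e^{im\phi/\rho})/(im\omega)$ and using \eqref{eq:cross}, we find
\begin{equation}\label{eq:Gm}
G_m=-1+s(1-im\sigma+o(1)),\qquad m=1,2 .
\end{equation}
Since $G'(\lambda)=(\rho Te^{-\lambda T}-G(\lambda))/\lambda$, we also have $E'(i\omega)\ne0$ and
\[
\gamma(1+i\omega\tau)=\frac{i\omega}{\rho T}(1+o(1)).
\]
So $\gamma$ is asymptotic to a positive multiple of $\sigma+i$, and (H1) holds. As $A_\infty\to1/T$, we get $J_s=O(1/\rho)$.

\emph{Conditions (H2) and (H3).} By \eqref{eq:Gm}, up to errors $o(s)$,
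\[
1+G_1|G_1|^2=s(3-i\sigma),\qquad 1-\bar G_1G_2=s(2-i\sigma),\qquad 1-G_1^2=2s(1-i\sigma),
\]
\[
1-|G_1|^2=2s,\qquad E(2i\omega)=s(1+4\sigma^2).
\]
Let $s_*=s\omega/(\rho T)$, and let $j=xj_c$ with $x\le1$ fixed. Then \eqref{eq:BD} gives
\[
\frac{c_0}{s_*}\to-\sigma-3i,\qquad \frac{D(j)}{s_*}\to2i,\qquad \frac{B(j)}{s_*}\to(\sigma+i)\,\frac{2+2\sigma^2+3i\sigma}{\Delta(x)},
\]
where $\Delta(x)=1+4\sigma^2-x(1+\sigma^2)\ge3\sigma^2$. Put $x_m=j^{(m)}/j_c$ and $V(x)=-1+(2+2\sigma^2+3i\sigma)/\Delta(x)$. We obtain
\[
C_1/s_*\to(\sigma+i)V(x_2),\qquad C_2/s_*\to2(\sigma+i)V(x_0).
\]
We have $\im V>0$ and $\re V\le(2-\sigma^2)/(3\sigma^2)<0$, which proves (H3). Next,
\[
\re\big[(\sigma+i)V(x)\big]=-\sigma(1-Y(x)),\qquad Y(x)=\frac{2\sigma^2-1}{\Delta(x)} .
\]
The function $Y$ is increasing, with $0<Y<2/3$ and $Y(0)<1/2$. Condition (H2) thus follows from $2Y(x_0)-Y(x_2)<1$, which holds if $x_0\le0$ or if $x_0\le x_2$.

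\emph{The profiles \eqref{eq:w}.} For $n=1$ we have $\hat w(k)=6k^2/((1+k^2)(1+4k^2))$, and $\hat w(0)=0$. For $n=2$ we have $\hat w(k)=2\pi F(k^2)$, where
\[
F(x)=(1+x)^{-3/2}-\tfrac1{8.2}\big(\tfrac14+x\big)^{-3/2}.
\]
This function first increases and then decreases. Since $F(1/4)>0.37>2^{-3/2}\ge F(x)$ for $x\ge1$, we have $k_c<1$. Therefore $F(4k_c^2)\ge F(4)>0.07>1/41=F(0)$. \qed

\section{The Realization of Flows}\label{app:real}

\subsection{Persistence}

A compact invariant $C^1$ manifold $\M$ of a flow in a Euclidean space is \emph{normally attracting} if there are rates $a>b>0$ with the following property. For $t\ge0$, the derivative of the time-$t$ map has norm $O(e^{-at})$ on the quotient normal bundle, and the derivative of the time-$(-t)$ map has norm $O(e^{bt})$ on $T\M$. We use two classical theorems.

First, such a manifold is asymptotically stable and is the largest invariant set in some neighbourhood. Every $C^1$-close flow, and every map $C^1$-close to a fixed positive-time map, has a $C^1$-close invariant manifold with the same properties and nearly the same rates \cite{fen71,HPS}.

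Second, consider a smooth system
\begin{equation}\label{eq:sf}
\dot x=F_1(x,y,\delta),\qquad \delta'\dot y=F_2(x,y,\delta).
\end{equation}
Suppose that $F_2(x,y_0(x),0)=0$, and that $D_yF_2$ has only eigenvalues with negative real part on this \emph{critical manifold}. Over any compact set, and for small $\delta$ and $\delta'>0$, there is then a locally invariant graph. It tends to $y_0$ in $C^2$ as $\delta,\delta'\to0$, and it attracts at a rate of order $1/\delta'$ \cite{fen79}.

Fix $M$, $f$ and $\eta$. After decreasing $\eta$, the nearest-point projection $\pi$ on $M$ is smooth within distance $2\eta$ of $M$. We say that a smooth system \emph{realizes $f$ with readout $\Lambda$} if it has a normally attracting manifold $\M$, and smooth maps $\Lambda$ into $\R^d$ and $\theta$ into some torus $\TT^p$, defined near $\M$, such that:
\begin{itemize}
\item $\operatorname{dist}(\Lambda,M)<\eta$ on $\M$;
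\item with $\xi=\pi\circ\Lambda$, the map $(\xi,\theta):\M\to M\times\TT^p$ is a diffeomorphism;
\item \eqref{eq:real} holds for some $\kappa>0$.
\end{itemize}
This property survives smooth changes of coordinates and constant changes of the time scale. It also obeys four rules.
\begin{itemize}
\item[(R1)] \emph{It survives $C^1$-small perturbations.} The manifold and the inverse of $(\xi,\theta)$ on it change little in $C^1$, and the inequalities are strict.
\item[(R2)] \emph{If $\dot x=F_1(x,y_0(x),0)$ realizes $f$, then so does \eqref{eq:sf} for small $\delta,\delta'$.} The readout may be any smooth extension of the given one from the critical manifold. This follows by applying (R1) on the invariant graph. The additional normal directions contract faster, so the rates $a,b$ change little.
\item[(R3)] \emph{If $\dot x=X(x)$ realizes $f$, then so does its extension by a phase $\dot\psi=\Omega(x)$, $\psi\in\TT$.} The manifold $\M\times\TT$ has the same normal rate. The phase component of a tangent vector is a time integral of the other components, so it is also $O(e^{bt})$.
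\item[(R4)] \emph{If $X$ realizes $f$, then so does $X+X'$, where $X'$ generates linear isometries that preserve $X$ and $\Lambda$.} Isometries near the identity send $\M$ to a nearby compact invariant set, hence to itself. Composing the flow with them changes neither the rates nor $\dot\xi$.
\end{itemize}
In what follows, each small or large parameter is chosen after all the preceding ones have been fixed.

\subsection{Lotka--Volterra systems}

A Lotka--Volterra system is a system $\dot P_i=P_i\times(\text{an affine function of }P)$ on $(0,\infty)^N$. Complicated dynamics in such systems is known from \cite{KV,AFP}. We need it on a normally attracting manifold.

\begin{lemma}\label{lem:LV}
Some Lotka--Volterra system realizes $f$.
\end{lemma}

\begin{proof}
\emph{Step 1: a fast oscillation.} Translate $M$ into $(0,\infty)^d$, and extend $f$ smoothly. For large $K_0$, the field $\tilde f(x)=f(x)-K_0(x-\pi(x))$ has $M$ as a normally attracting manifold. Approximate $\tilde f_j(x)/(2x_j)$ in $C^1$ near $M$ by real polynomials $g_j$, and define on $\C^d$
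\[
F_j(y)=y_j\,g_j(|y_1|^2,\dots,|y_d|^2).
\]
By (R1) and (R3), $F$ realizes $f$ with readout $(|y_j|^2)_j$. By (R4), so does $i\Omega y+F(y)$ for every real $\Omega$, on the same manifold.

From now on we regard $\C^d$ as $\R^{2d}$, and multiplication by $i$ as an orthogonal matrix $\mathcal I$. The last field is
\[
\Omega\,\mathcal I\,\Psi(y),\qquad \Psi=\mathrm{id}+(\Omega\mathcal I)^{-1}F .
\]
Choose $r$ so that the manifold lies in $\{|y|<r\}$, and let $\mathbb B_r$ be the ball of radius $r$ in the complexification $\C^{2d}$. Fix $\Omega$ so large that the polynomial $\Psi$ is very close to the identity on $\mathbb B_{4r}$. It then has a holomorphic inverse on $\mathbb B_{3r}$, which is real on real points, fixes $0$, and satisfies $\|D\Psi^{-1}-I\|<1/4$.

\emph{Step 2: approximation by logarithms.} On smaller balls, $\Psi^{-1}-\mathrm{id}$ is a uniform limit of real polynomials without constant term. Each of these is a sum of terms $c\,\ell(X)^m$, with $c\in\R^{2d}$, $\ell$ a real linear form and $m\ge1$. Taking $m$-th differences in $t$ at $0$ shows that $\ell^m$ is a locally uniform limit of linear combinations of the functions $\log(1+t\ell)$ with $t$ small. By Cauchy's estimates, we can therefore choose a finite sum
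\[
\mathcal S(X)=\sum_jc_j\log(1+\ell_j(X)),\qquad |\ell_j|<\tfrac12\ \text{ on }\mathbb B_{2r},
\]
as close to $\Psi^{-1}-\mathrm{id}$ in $C^2(\mathbb B_{2r})$ as we wish. In particular $\|D\mathcal S\|<1/3$ there. By the contraction principle, $(\mathrm{id}+\mathcal S)^{-1}$ is defined on $\mathbb B_r$ and is $C^1$-close to $\Psi$. By (R1), the system
\begin{equation}\label{eq:red}
\dot y=\Omega\,\mathcal I\,(\mathrm{id}+\mathcal S)^{-1}(y)
\end{equation}
realizes $f$.

\emph{Step 3: fast species.} Consider
\begin{equation}\label{eq:fast}
\dot X=\Omega\mathcal IX-K\sum_jc_j(\ell_j(X)-v_j),\qquad \dot v_j=K(1+v_j)(\ell_j(X)-v_j).
\end{equation}
In the coordinates $\phi_j=\log(1+v_j)$ and $y=X+\sum_jc_j\phi_j$, it reads
\[
\dot y=\Omega\mathcal IX,\qquad K^{-1}\dot\phi_j=\ell_j(X)+1-e^{\phi_j},\qquad X=y-\sum_jc_j\phi_j .
\]
On the critical manifold $y=X+\mathcal S(X)$, so the reduced system is \eqref{eq:red}.

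Suppose that the fast Jacobian has an eigenvector $\phi'$ with eigenvalue $\lambda$, $\re\lambda\ge0$. Put $x=\sum_jc_j\phi'_j$ and $\zeta=1/(1+\lambda)$, so that $|\zeta|\le1$. The eigenvalue equation is $(\lambda+1+\ell_j(X))\phi_j'=-\ell_j(x)$. It gives
\[
\phi_j'=-\frac{\zeta\,\ell_j(x)}{1+\ell_j(\zeta X)},\qquad\text{and hence}\qquad x=-\zeta\,D\mathcal S(\zeta X)\,x .
\]
Since $\zeta X\in\mathbb B_{2r}$, we get $x=0$ and then $\phi'=0$, a contradiction. By (R2), \eqref{eq:fast} realizes $f$ for large $K$.

Finally, multiply the equation for $X_i$ by $1+\delta X_i$. For small $\delta>0$, rule (R1) applies. The result is a Lotka--Volterra system in the positive variables $1+\delta X_i$ and $1+v_j$.
\end{proof}

\subsection{The Burgers equation}

Put $k_i=5^{i-1}$ for $1\le i\le N$. Let $\NN\subset\Z$ consist of the \emph{primary} modes $\pm k_i$ and of the \emph{secondary} modes, which are the nonzero sums of two primary modes. Primary modes are odd and secondary modes are even. A relation $\sum_in_i5^{i-1}=0$ with integers $|n_i|\le4$ is trivial, so each secondary mode comes from exactly one unordered pair of primary modes. Consider
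\begin{equation}\label{eq:burgers}
\dot U_k=\lambda_kU_k+ik\sum_{k'+k''=k}U_{k'}U_{k''},\qquad U_{-k}=\bar U_k,\qquad k,k',k''\in\NN .
\end{equation}

\begin{lemma}\label{lem:B}
For some $N$ and some real $\lambda_k=\lambda_{-k}$, the system \eqref{eq:burgers} realizes $f$ with a readout that is a smooth function of the $|U_{k_i}|^2$.
\end{lemma}

\begin{proof}
Let the system of Lemma \ref{lem:LV} have $N-1$ species, and write it as
\[
\dot P_i=P_i\Big(a_i^0-k_i\sum_{l<N}Q^0_{il}P_l\Big).
\]
Choose $K_0>2\max|Q^0_{il}|$, and choose $P_*$ larger than $\sum_{l<N}P_l$ on the invariant manifold. Add a species $P_N$ and consider
\begin{equation}\label{eq:LV}
\dot P_i=P_i\Big(a_i-k_i\sum_{l\le N}Q_{il}P_l\Big),\qquad 1\le i\le N,
\end{equation}
where, for $i,l<N$,
\[
Q_{il}=Q^0_{il}+iK_0,\quad Q_{iN}=iK_0,\quad a_i=a_i^0+iK_0k_iP_*,\quad Q_{Nl}=Q_{NN}=K,\quad a_N=Kk_NP_* .
\]
(In this display $i$ is the index.) For large $K$ the new species is fast, and it relaxes to $P_*-\sum_{l<N}P_l>0$. The reduced system is the original one, so \eqref{eq:LV} realizes $f$ by (R2). Moreover, for large $K$ all entries of $Q$ are positive and $Q_{il}>Q_{li}$ for $i>l$. We can thus define positive numbers $d_k=d_{-k}$ on the secondary modes by
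\[
d_{2k_j}=\frac{Q_{jj}}{8k_j},\qquad d_{k_j\pm k_l}=\frac{Q_{jl}\pm Q_{lj}}{16(k_j\pm k_l)}\quad(j>l).
\]

In \eqref{eq:burgers}, take $\lambda_{k_j}=\delta a_j/2$. On the secondary modes take $\lambda_k=-1/(\delta d_k)$ and write $U_k=\delta y_k$. In the time $\delta t$, with sums over primary $k'$ and $k''$, we obtain
\[
\dot U_{k_j}=\tfrac12a_jU_{k_j}+2ik_j\sum_{k'\ne k_j}y_{k_j-k'}U_{k'}+O(\delta),\qquad
\delta^2\dot y_k=-\frac{y_k}{d_k}+ik\sum_{k'+k''=k}U_{k'}U_{k''}+O(\delta).
\]
The critical manifold is attracting. On it, $y_{2k_j}=2ik_jd_{2k_j}U_{k_j}^2$ and $y_{k_j\pm k_l}=2i(k_j\pm k_l)d_{k_j\pm k_l}U_{k_j}U_{\pm k_l}$ for $l\ne j$. Substitution gives the reduced system
\[
\dot U_{k_j}=\tfrac12U_{k_j}\Big(a_j-k_j\sum_lQ_{jl}|U_{k_l}|^2\Big).
\]
This is \eqref{eq:LV} for $P_j=|U_{k_j}|^2$, with constant phases. Rules (R3) and (R2) conclude the proof.
\end{proof}

\subsection{The Ginzburg--Landau equations}

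Let $\NN_0=\NN\cup\{0\}$, and let $\Pi$ be the Fourier projection on the span of the functions $e^{ikx}$, $k\in\NN_0$, $x\in\R/2\pi\Z$. Given real numbers $\mu_k$, $k\in\NN_0$, let $\mu^\pm$ multiply $e^{\pm ikx}$ by $\mu_k$. For $Z^\pm$ in the range of $\Pi$, consider
\begin{equation}\label{eq:GL}
\dot Z^\pm=\gamma\mu^\pm Z^\pm+\Pi\big[(C_1|Z^\pm|^2+C_2|Z^\mp|^2)Z^\pm\big].
\end{equation}

\begin{lemma}\label{lem:GL}
Let $\gamma,C_1,C_2$ be any complex numbers satisfying $\re\gamma>0$, (H2) and (H3). There are real $\mu_k$ for which \eqref{eq:GL} realizes $f$ on a manifold contained in $\{Z^-=0\}$, with a readout that is a smooth function of the $|Z^+_{k_i}|^2$.
\end{lemma}

\begin{proof}
We first work in the invariant subspace $Z^-=0$, and write $Z=Z^+$. Put
\[
\Gamma=-C_1,\qquad \chi=\gamma/\Gamma,\qquad \mu_0=\re\Gamma/\re\gamma,\qquad \mu_k=\mu_0+m_k,\qquad m_0=0 .
\]
Then $\re\Gamma>0$, $\re\chi\,\im\chi\ne0$, and $\gamma\mu_0=\Gamma+i\varpi$ with $\varpi$ real. Let $\beta>0$ be small. By (R4), we may subtract the symmetry generator $Z_k\mapsto i(\varpi+\beta k)Z_k$. This leaves
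\begin{equation}\label{eq:frame}
\dot Z=\Gamma\big(pZ-\Pi[(|Z|^2-1)Z]\big),
\end{equation}
where, in this proof, $p$ is the Fourier multiplier $p_k=(\gamma m_k-i\beta k)/\Gamma$.

Write $Z=e^{i\psi}(1+v)$ with $v_0$ real. By phase symmetry $v$ obeys a closed system, and $\psi$ is a driven phase as in (R3). The zero mode gives
\[
\dot v_0=-2\re\Gamma\,v_0+O(|v|^2),\qquad \dot\psi=O(|v_0|+|v|^2).
\]
For $k\in\NN$,
\begin{equation}\label{eq:v}
\dot v_k=\Gamma\big(pv-v-\bar v-v^2-2|v|^2\big)_k+O(|v_0||v|+|v|^3).
\end{equation}
The linear part acts on the pair $(v_k,\overline{v_{-k}})$ by the matrix
\[
\mathcal A_k=\begin{pmatrix}\Gamma(p_k-1)&-\Gamma\\-\bar\Gamma&\bar\Gamma(\overline{p_{-k}}-1)\end{pmatrix}.
\]

\emph{Step 1: making all sidebands neutral.} The matrix $\mathcal A_k$ is singular exactly when
\begin{equation}\label{eq:neutral}
p_k+\overline{p_{-k}}=p_k\overline{p_{-k}} .
\end{equation}
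Regard this as an equation for $(m_k,m_{-k})\in\R^2$ with parameter $y=\beta k$. At the origin its derivative is $(m_+,m_-)\mapsto\chi m_++\bar\chi m_-$, which is an isomorphism from $\R^2$ to $\C$ by (H3). For small $y$ there is therefore a unique small solution, analytic in $y$. By conjugation and uniqueness, it has the form $(m(y),m(-y))$. Expand
\[
m(y)=m'y+m''y^2+\dots,\qquad (\gamma m(y)-iy)/\Gamma=p'y+p''y^2+\dots
\]
The first two orders of \eqref{eq:neutral} show that $p'$ is real and that $2\re p''=-p'^2$. We have $p'=(\gamma m'-i)/\Gamma\ne0$, because $m'$ is real and $\re\gamma>0$. Since $p''=\chi m''$ with $m''$ real, it follows that $p''=-p'^2\chi/(2\re\chi)$.

For the choice $m_k=m(\beta k)$, put $g_k=1/p_k=\frac12+t_k$. Then
\begin{equation}\label{eq:t}
t_k=\frac1{p'\beta k}+i\vartheta+O(\beta),\qquad \vartheta=\frac{\im\chi}{2\re\chi}\ne0,
\end{equation}
and \eqref{eq:neutral} reads $\overline{g_{-k}}=1-g_k$. The matrix $\mathcal A_k$ has right null vector $(g_k,1-g_k)$ and left null vector $(g_k/\Gamma,(1-g_k)/\bar\Gamma)$. Their product is
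\[
n_k=\frac{g_k^2}\Gamma+\frac{(1-g_k)^2}{\bar\Gamma}=\frac{2\re(1/\Gamma)}{(p'\beta k)^2}\,(1+O(\beta))\ne0 .
\]
The other eigenvalue of $\mathcal A_k$ is its trace, $-2\re\Gamma+O(\beta)$. Thus the kernel of the linear part consists of the vectors with $v_0=0$ and $v_k=g_kU_k$, where $U_{-k}=\bar U_k$. It has an invariant complement on which the linear part is stable.

\emph{Step 2: the slow equation.} Now take $m_k=m(\beta k)+\delta\tilde m_k$ with $\tilde m_k$ real, keeping $g_k$ and $n_k$ as above. Rescale $v=\delta\tilde v$ and use the time $\delta t$. The kernel components of $\tilde v$ are slow, the stable components are fast, and the critical manifold is the kernel. Apply the left null vector to \eqref{eq:v} and its conjugate equation. The reduced system is
\begin{align*}
n_k\dot U_k={}&\big(g_k^2\chi\tilde m_k+(1-g_k)^2\bar\chi\tilde m_{-k}\big)U_k\\
&-g_k\big(\tilde v^2+2|\tilde v|^2\big)_k-(1-g_k)\big(\bar{\tilde v}^2+2|\tilde v|^2\big)_k .
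\end{align*}
On the kernel, $\tilde v$ and $\bar{\tilde v}$ have Fourier coefficients $(\frac12+t_k)U_k$ and $(\frac12-t_k)U_k$. After symmetrization, the second line is
\[
-\sum_{k'+k''=k}\Big(\tfrac34-t_{k'}t_{k''}+t_k(t_{k'}+t_{k''})\Big)U_{k'}U_{k''}.
\]
Insert \eqref{eq:t}. The terms of order $\beta^{-2}$ cancel because $k=k'+k''$, and the bracket equals $2i\vartheta/(p'\beta k)+O(1)$. After division by $n_k$, the coefficient of $U_{k'}U_{k''}$ is
\[
i\beta bk+O(\beta^2),\qquad b=-\frac{p'\vartheta}{\re(1/\Gamma)}\in\R\setminus\{0\}.
\]
The coefficient of $U_k$ is a real-linear function of $(\tilde m_k,\tilde m_{-k})$. As $\beta\to0$, this function tends to the isomorphism $(\chi\tilde m_k+\bar\chi\tilde m_{-k})/(2\re(1/\Gamma))$. For each $k>0$ we can therefore make the coefficient equal to $\beta\lambda_k$, with $\lambda_k$ from Lemma \ref{lem:B}.

In the variable $bU$, and after a further change of time scale by $\beta$, the reduced system is \eqref{eq:burgers} up to $O(\beta)$ in its coefficients. By (R1), it realizes $f$ for small $\beta$. Rules (R2), (R3) and (R4) then show that the equation for $Z^+$ realizes $f$ for small $\delta$. Since $|Z_k|=\delta|\tilde v_k|$, and $\tilde v_k=g_kU_k$ on the critical manifold, the readout can be taken to depend only on the $|Z_{k_i}|^2$. On the invariant manifold $|Z|=1+O(\delta)$, and in the original time the tangential rate is $O(\delta)$.

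\emph{Step 3: the opposite waves.} Along $Z^-=0$, the linearization of \eqref{eq:GL} is block diagonal. In the $Z^-$ block, the $L^2$ norm satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|Z^-\|^2\le\Big(\re\gamma\,\max_k\mu_k+\re C_2\,\min_x|Z^+|^2\Big)\|Z^-\|^2 .
\]
If $\beta$ and then $\delta$ are small, the bracket is close to $\re C_2-\re C_1$, which is negative by (H2). This contraction dominates the tangential rate $O(\delta)$. The manifold is therefore normally attracting for the full system.
\end{proof}

\section{Return to the Neural Field}

\subsection{Proof of Theorem \ref{thm}}

Take $\NN_0$ and $\mu_m$ from Lemma \ref{lem:GL}. They do not depend on $L$. Let $k_L=\lfloor k_cL\rfloor$, let $e_1$ be the first basis vector of $\Z^n$, and put
\[
\K=\{\pm(k_L+m)e_1:\ m\in\NN_0\}.
\]
Define $\tilde J$ by prescribing the products $j_k$ of its Fourier coefficients with $A_\infty$:
\[
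j_k=\begin{cases}
j_c+\e^2\mu_m,&k=\pm(k_L+m)e_1\in\K,\\
j^{(0)},&k=0,\\
(1-1/L)\,j_c\,\hat w(|k|/L)/\hat w(k_c),&\text{otherwise.}
\end{cases}
\]
This kernel is real and even. It has the same integral as $J$, so the asynchronous state is unchanged. The difference $\tilde J-(1-1/L)J$ is a trigonometric polynomial with at most $2|\NN_0|+1$ terms. By continuity of $\hat w$, its Fourier coefficients tend to zero as $L\to\infty$ and $\e\to0$, and its $L^1$ norm is at most the sum of their moduli. Since $\|J\|_{L^1}\le J_s\|w\|_{L^1}$, we get $\|\tilde J-J\|_{L^1}<\eta$ for large $L$ and small $\e$.

Outside $\K$ we have $j_k<j_c$, so Lemma \ref{lem:NF} applies with $\nu=\e^2$. Put $z=\e\zeta$ and use the time $\e^2t$. For fixed $L$, equation \eqref{eq:NF} becomes
\begin{equation}\label{eq:scaled}
\dot\zeta=i\omega\e^{-2}\zeta+X_L(\zeta)+O(\e),
\end{equation}
where the error is measured in $C^1$ on bounded sets. The cubic field $X_L$ commutes with $\zeta\mapsto e^{i\varphi}\zeta$.

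\emph{Choice of $L$.} Set $Z^\pm=\sum_m\zeta_{\pm(k_L+m)e_1}e^{\pm imx}$. For large $L$, a triple in \eqref{eq:NF} contributes to a positive mode only if its signs are $(+,+,+)$, $(+,-,-)$ or $(-,+,-)$. The first coordinate of a sum or difference of two elements of $\K$ lies within a bounded distance of $0$ or of $\pm2k_L$. The corresponding $j_k$ tends to $j^{(0)}$ or to $j^{(2)}$, respectively. By \eqref{eq:C}, the coefficient of the first type of triple tends to $C_1$, and that of each of the other two tends to $C_2/2$. The negative modes are treated in the same way.

Thus $X_L$ converges to the field \eqref{eq:GL}. By (R1), for $L\ge L_0$ it realizes $f$ on a manifold $\M_L$, on which $Z^-$ is as small as we wish. Fix such an $L$.

\emph{Choice of $\e$.} In the frame rotating with frequency $\omega\e^{-2}$, equation \eqref{eq:scaled} is a time-dependent perturbation of $X_L$ of size $O(\e)$ in $C^1$. Choose multiples $t_\e$ of $2\pi\e^2/\omega$ with $t_\e\to1$. At time $t_\e$ the two frames coincide. Hence the time-$t_\e$ map of \eqref{eq:scaled} converges in $C^1$, near $\M_L$, to the time-one map of $X_L$.

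For small $\e$ this map has an asymptotically stable invariant manifold $\M$, which is $C^1$-close to $\M_L$ and is the largest invariant set nearby. The flow of \eqref{eq:scaled} commutes with the map. For short times it sends $\M$ to a nearby compact invariant set of the map, hence into $\M$. So $\M$ is invariant and asymptotically stable for the flow on the center manifold, and therefore also for \eqref{eq:dde}. This is property 1.

The readout $\Lambda$ depends only on moduli, so the rotation term in \eqref{eq:scaled} does not contribute to the derivative of $\xi=\pi\circ\Lambda$. Consequently $\dot\xi=D(\pi\circ\Lambda)X_L+O(\e)$ in $C^1$, and the strict inequality in \eqref{eq:real} persists. This is property 2.

Finally, by Lemma \ref{lem:NF}, for $k\in\K$ the coefficient $\hat A_k$ is a fixed multiple of $\e(\zeta_k+\overline{\zeta_{-k}}+O(\e))$. Since $Z^-$ is small on $\M$, the rescaled powers $|\hat A_{(k_L+k_i)e_1}|^2$ approximate the $|Z^+_{k_i}|^2$ as closely as we wish. The strict inequality $|\Lambda-\xi|<\eta$ holds with a margin independent of large $L$ and small $\e$, so it survives this substitution. This is property 3. \qed

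\subsection{Proof of Corollary \ref{cor}}

Let $\mathcal U=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $(M,f)$ be the suspension of the map $\mathcal U$ of $\TT^2$. Apply Theorem \ref{thm}, decreasing $\eta$ if necessary so that $f+R$ is positively transverse to the fibres of $M$ over the circle. Then $\Sigma=\TT^2\times\TT^p$ is a global cross-section. Interpolating linearly between the vector field on $M\times\TT^p$ and $(\kappa f,0)$ shows that the return map $\mathcal P$ is homotopic to $\mathcal U\times\mathrm{id}$.

We now follow Franks \cite{franks}. Let $\mathrm{pr}:\Sigma\to\TT^2$ be the projection. The homotopy gives $\mathrm{pr}\circ\mathcal P=\mathcal U\,\mathrm{pr}+\psi$ for some continuous $\psi:\Sigma\to\R^2$. Let $\psi_u$ and $\psi_s$ be the components of $\psi$ along the unstable and stable directions of $\mathcal U$, and set
\[
\phi=\sum_{m\ge0}\mathcal U^{-m-1}\psi_u\circ\mathcal P^m-\sum_{m\ge1}\mathcal U^{m-1}\psi_s\circ\mathcal P^{-m}.
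\]
Both series converge uniformly, and $\phi\circ\mathcal P-\mathcal U\phi=-\psi$. Hence $(\mathrm{pr}+\phi)\circ\mathcal P=\mathcal U(\mathrm{pr}+\phi)$. The map $\mathrm{pr}+\phi$ has degree one on $\TT^2\times\{0\}$, so it is onto. The entropy of $\mathcal P$ is therefore at least $\log\frac{3+\sqrt5}2$. The return times are bounded, so the flow has positive entropy.

For the second assertion, note that $0<\Phi'\le1/(4T)$. By Proposition \ref{prop}, for large $\rho$ and $\eta<T$,
\[
\|\tilde J\|_{L^1}\le J_s\|w\|_{L^1}+\eta<4T .
\]
The map $h\mapsto\tilde J*\Phi(h)$ is then a strict contraction in the supremum norm. By Gronwall's lemma, every solution of \eqref{eq:rate} converges exponentially to the constant solution $h_\infty$. \qed

\end{document}
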